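# The Price of Unknown Client Availability in Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated minimization of an average of $n$ smooth functions, where client $i$ is available in round $t$ with a probability $p_i^t\ge p$ that varies over time and is never revealed. Let $\Gamma=L\Delta/\varepsilon^2$ be the iteration complexity of gradient descent. With known probabilities, variance reduction finds an $\varepsilon$-stationary point in $O(\Gamma(1+1/(p\sqrt n)))$ rounds after a burn-in. Methods that tolerate unknown, varying probabilities instead pay the staleness $1/p$ as a factor. We show that this gap cannot be closed. Every randomized algorithm needs $\tilde\Omega(\Gamma/p)$ rounds, even if availability is independent across clients and rounds, local steps are allowed, and the gradient dissimilarity is logarithmic. More generally, if the conditional probabilities are known up to a relative error $\alpha\le1$, the minimax number of rounds is
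$$\tilde\Theta\Big(\frac1p+\Gamma\Big(1+\frac{\alpha+n^{-1/2}}{p}\Big)\Big).$$
For convex clients the obstruction disappears. At $p=1/n$, the optimal finite-sum rate $\tilde O(n+\sqrt{n\kappa})$, with $\kappa$ the condition number, is attained against adaptively chosen probabilities.

## 1 Introduction

Federated optimization (McMahan et al., 2017) is an iterative process in which a server minimizes the average of $n$ functions, each held by one client. Only some clients are available in any round, and the server does not choose them. Performance is measured by the number of rounds needed to reach a point with gradient norm at most $\varepsilon$. For $L$-smooth functions with initial suboptimality $\Delta$ and full participation, this number is of order $\Gamma=L\Delta/\varepsilon^2$ (Carmon et al., 2020). The question is how much more partial participation costs.

A common assumption is that each client is available with a known probability $p$. The available clients then yield unbiased estimates, and variance reduction (Fang et al., 2018; Li et al., 2021a; Tyurin and Richtárik, 2023) needs $O(\Gamma(1+1/(p\sqrt n)))$ rounds after initialization. In a large population, partial participation is therefore almost free.

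In practice the probabilities are not given. They can be estimated if they are constant in time (Wang and Ji, 2024), and stationary Markov availability has also been analyzed (Rodio et al., 2023). Xiang et al. (2024) drop stationarity and assume only independent availability with unknown probabilities $p_i^t\ge p$. Their guarantee deteriorates polynomially in $1/p$. Another remedy is to average the latest gradient of every client (Yan et al., 2020; Gu et al., 2021; Even, 2023; Zhu et al., 2026). This needs no probabilities, but the analyses lose a factor at least as large as the age of the stored gradients. The resulting $\Gamma/p$ rounds are also what one gets, up to a logarithm, by waiting for everybody at each step. Whether any method can do better has, to our knowledge, remained open.

Existing lower bounds do not decide the matter. Those for finite sums (Fang et al., 2018; Zhou and Gu, 2019) also apply when the probabilities are known, so they stop at $\Gamma/(p\sqrt n)$. Those for Markov sampling (Even, 2023) make the algorithm wait for a particular client. With independent availability, however, any group of $1/p$ clients is represented in a constant fraction of the rounds, so nothing shared by many clients can be withheld.

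This paper settles the question. We prove that $\tilde\Omega(\Gamma/p)$ rounds are necessary in the availability model of Xiang et al. (2024). This improves the bound inherited from uniform sampling by a factor of $\min\{\sqrt n,1/p\}$, up to logarithms.

The proof lets the server see many clients and hides only their average. It attaches a sign to every client, so that the population has a clear majority while the sign of each client that shows up is an exactly fair coin. For independent availability, the sign is the parity of the number of rounds in which the client's probability was raised to one. The signs encode the next descent direction of a hard function.

We also determine how accurately the probabilities must be known. A relative error $\alpha$ costs $\tilde\Theta(\alpha\Gamma/p)$ rounds, so variance reduction starts to degrade at an error of about $p+n^{-1/2}$. Even deterministic probabilities in $[p,2p]$ permit no polynomial improvement on $\Gamma/p$. Finally, we give an accelerated method for convex clients that knows only the floor $p$.

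Section 2 contains the model, the hard schedules and the algorithms. Section 3 states the guarantees, and Appendix B proves them.

## 2 Problem Formulation and Methodologies

### 2.1 Problem Formulation

Client $i\in\{1,\dots,n\}$ holds a function $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. The objective $f=\frac1n\sum_if_i$ satisfies $f(0)-\inf f\le\Delta$. The dimension is unrestricted, and $|\cdot|$ is the Euclidean norm.

In round $t$ the server observes the set $S_t$ of available clients. It then chooses up to $q$ points, adaptively and possibly at random. For each point $x$ it receives $f_i(x)$ and $\nabla f_i(x)$ from every $i\in S_t$. Our algorithms use $q\le2$. A method with $E$ local steps per client is covered by $q=nE$.

Conditionally on everything before round $t$, the events $\{i\in S_t\}$ are independent across clients, with probabilities $p_i^t$. The rule that produces these numbers is the *schedule*. The server knows only a class to which the schedule belongs.

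For a given class, $T^*$ is the least $T$ such that some algorithm, after $T$ rounds, outputs $x$ with $|\nabla f(x)|\le\varepsilon$ with probability at least $2/3$. This must hold for all functions and all schedules in the class. We assume $0<p\le1/2$ and $\Gamma\ge2$, and we put
$$\Lambda=\ln(100\,nq\Gamma/p).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

### 2.2 Algorithms

We first describe how the hard schedules are generated, and then the methods run by the server.

#### 2.2.1 Schedule Generation

Time is divided into epochs of $m$ rounds. For each epoch, each client independently draws a *type* before the optimization starts. The type fixes a label $\xi\in\{\pm1\}$ and the law of the client's attendance record $\omega\in\{0,1\}^m$. Define
$$\nu(o)=\mathbb E[\xi\,\mathbf 1\{\omega=o\}],\qquad b=\mathbb E\xi,\qquad \eta=\sum_{o\ne0}|\nu(o)|.$$
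The *strength* $b$ is the bias of the labels in the population. The *leak* $\eta$ measures how much of this bias is visible among the clients that attend.

**Parity generator.** Let $m=\lceil1/p\rceil$. Mark each round of the epoch independently with probability $p/(1+p)$. The client is available with probability $1$ in marked rounds and $p$ in the others. Its label is $\xi=(-1)^{\#\text{marks}}$.

**First-visit generator.** For $0<\alpha\le1$, let $m=\lceil1/(3p)\rceil$, $b=\alpha/8$, $\bar p=(1+\alpha/2)p$ and $r_t=(1-\bar p)^{t-1}$. Draw $\xi$ with mean $b$. If the client has not yet appeared in the epoch, its probability in the epoch's $t$-th round is $\bar pr_t/(r_t+\xi b)$. After its first appearance the probability is $\bar p$.

**Extrapolation generator.** Let $J=\lceil\sqrt\Lambda\rceil$ and $m=\max\{1,\lfloor e^{-J}/(4p)\rfloor\}$. For $0\le j\le J$, put $\tau_j=1+j/J$ and $\pi_j=\prod_{l\ne j}\tau_l/(\tau_l-\tau_j)$. Draw $j$ with probability proportional to $|\pi_j|$. The client's probability is $\tau_jp$ throughout the epoch, and $\xi=\operatorname{sign}\pi_j$.

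#### 2.2.2 Main Algorithms

Algorithm 1 has a burn-in period, which collects one gradient from each client, and a learning period. Its input $\alpha\in[0,\infty]$ bounds the relative uncertainty in the probabilities. Write $\bar\alpha=\min\{\alpha,1\}$ and
$$U=\frac{3\sqrt{\bar\alpha^2+2/n}}{p},\qquad \gamma=\frac1{L(1+U)},\qquad w=\begin{cases}1/p,&\alpha<1,\\0,&\alpha\ge1.\end{cases}$$

> **Algorithm 1 (smooth clients).**
>
> *Burn-in period.* Query $x_0=0$ for $\lceil\ln(6n)/p\rceil$ rounds. If some client has not answered, output $0$. Otherwise set $y_{i,0}=\nabla f_i(x_0)$ and $g_0=\nabla f(x_0)$, and reset the clock.
>
> *Learning period.* For $t=1,\dots,T$:
> 1. Set $x_t=x_{t-1}-\gamma g_{t-1}$, and query $x_t$ and $x_{t-1}$.
> 2. With $z_{i,t}=\nabla f_i(x_t)-(1-p)\nabla f_i(x_{t-1})-p\,y_{i,t-1}$, set
> $$g_t=(1-p)g_{t-1}+\frac pn\sum_{i=1}^ny_{i,t-1}+\frac wn\sum_{i\in S_t}z_{i,t}.$$
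> 3. Set $y_{i,t}=\nabla f_i(x_t)$ for $i\in S_t$, and $y_{i,t}=y_{i,t-1}$ otherwise.
>
> Output a uniformly random element of $x_0,\dots,x_{T-1}$.

For $w=1/p$, this is the estimator of ZeroSARAH (Li et al., 2021b), a relative of SARGE (Driggs et al., 2022). For $w=0$, it is a moving average of the equally weighted latest reports.

Algorithm 2 is for convex clients. It stores one affine minorant per client and decides how much of each new report to accept, so an additional report cannot reduce the progress of a round. Let $\lambda=2L(p+1/n)$ and $T_0=\lceil(2/p)\ln(36n^3)\rceil$. A *sweep* at a point queries that point until every client has answered.

> **Algorithm 2 (convex clients).**
>
> *Subroutine* $\mathrm{Step}(y)$.
> 1. Sweep at $y$, and let $\ell_i$ be the tangent of $f_i$ at $y$. From now on maintain $\ell=\frac1n\sum_i\ell_i$ and $x=y-\nabla\ell/\lambda$.
> 2. In each of $T_0$ rounds, query $x$. With $D_i=f_i(x)-\ell_i(x)$ and $e_i=\nabla f_i(x)-\nabla\ell_i$, maximize
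> $$W(\theta)=\frac1n\sum_i\theta_iD_i-\frac1{2\lambda}\Big|\frac1n\sum_i\theta_ie_i\Big|^2$$
> over $\theta\in[0,1]^n$ supported on $S_t$. Add $\theta_i(D_i+\langle e_i,\cdot-x\rangle)$ to each $\ell_i$, and recompute $x$.
> 3. Sweep at $x$. Return $x$ if $f(x)-\ell(x)\le\frac\lambda2|x-y|^2$. Otherwise go to 1.
>
> *Outer loop.* Start from $x_0=\tilde x_0=0$. For $k\ge1$, with $\zeta_k=2/(k+1)$, set
> $$y_k=(1-\zeta_k)x_{k-1}+\zeta_k\tilde x_{k-1},\qquad x_k=\mathrm{Step}(y_k),\qquad \tilde x_k=\tilde x_{k-1}+(x_k-y_k)/\zeta_k.$$

## 3 Complexity Analyses

### 3.1 Model Assumptions

We consider the three classes of schedules in Table 1. Floor is the model of Xiang et al. (2024) and is contained in Drift$(\infty)$. Band is contained in both Floor and Drift$(1)$. Drift$(0)$ is sampling with the known probability $p$.

*Table 1: Settings.*

| Setting | Range of $p_i^t$ | Dependence on the past |
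|---|---|---|
| Floor | $[p,1]$ | none, fixed in advance |
| Band | $[p,2p]$ | none, fixed in advance |
| Drift$(\alpha)$ | $[p,\min\{1,(1+\alpha)p\}]$ | arbitrary |

### 3.2 Complexity Analyses

We begin with the upper bound.

**Theorem 1.** *In Drift$(\alpha)$, Algorithm 1 with $T=\lceil12\Gamma(1+U)\rceil$ succeeds with probability at least $2/3$. Hence, for $q\ge2$,*
$$T^*\le C\Big(\frac{\ln(2n)}p+\Gamma+\frac{\Gamma(\bar\alpha+n^{-1/2})}{p}\Big).$$

*Proof Sketch.* The estimator forgets its errors after about $1/p$ rounds. Over that time, sampling noise contributes an $n^{-1/2}$ fraction of the change in the gradients, and the unknown probabilities contribute an $\bar\alpha$ fraction. Full proofs of all theorems are in Appendix B. ∎

Our main result is that the factor $1/p$ cannot be avoided when only a floor is known.

**Theorem 2.** *Let $n\ge C\Lambda^2$ and $\Gamma\ge C\sqrt\Lambda$. Consider any algorithm that runs for at most*
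$$\frac{c\,\Gamma}{p\sqrt\Lambda}$$
*rounds. There are functions and a deterministic schedule with $p_i^t\in\{p,1\}$ for which its output has $|\nabla f(x)|>\varepsilon$ with probability at least $0.9$. The functions also satisfy*
$$|\nabla f_i(x)-\nabla f(x)|^2\le C\Lambda\,|\nabla f(x)|^2\quad\text{for all }i\text{ and }x.\tag{1}$$

*Proof Sketch.* The objective is a chain of blocks. To pass block $k$, one must move along the average of $n$ private sign vectors. A client's label in epoch $k$ determines on which side of a secret hyperplane its vector lies. Under the parity generator, all vectors seen in that epoch are uniform and independent of the secret. The server therefore passes at most one block per epoch. ∎

**Remark (What causes the slowdown).** Suppose the server were told $p_i^t$. The estimate $\frac1n\sum_{i\in S_t}\nabla f_i(x)/p_i^t$ is unbiased, and under (1) its second moment is at most $(1+C\Lambda/(np))|\nabla f(x)|^2$. Stochastic gradient descent would then solve these instances in $O(\Gamma(1+\Lambda/(np)))$ rounds. For $np\ge1$, the factor $1/p$ is thus due to not knowing the schedule. The attendance data give no warning either: averaged over the types, they are i.i.d. Bernoulli with parameter $2p/(1+p)$.

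The next theorem covers every level of uncertainty.

**Theorem 3.** *Let $n\ge C\Lambda^2$ and $p\le1/(C\Lambda)$. In Drift$(\alpha)$, for every $\alpha\in[0,\infty]$,*
$$T^*\ge c\Big(\frac1p+\frac\Gamma q+\frac{\Gamma(\bar\alpha+n^{-1/2})}{p\,\Lambda^{3/2}}\Big).$$

*Proof Sketch.* The first-visit generator hides a bias of order $\bar\alpha$ for about $1/p$ rounds. Ordinary sampling noise hides a bias of order $n^{-1/2}$. In both cases the length of the chain is proportional to the bias. ∎

**Remark (Tightness).** For constant $q\ge2$, Theorems 1 and 3 agree within a factor $O(\Lambda^{3/2})$. If $p>1/(C\Lambda)$, the terms $1/p$ and $\Gamma/q$ remain valid by Lemma 5, and they match Theorem 1 within $O(\Lambda)$. The rate in the abstract therefore holds whenever $n\ge C\Lambda^2$. None of the hard schedules reacts to the server's queries.

Theorem 2 uses probabilities that jump to one, and Theorem 3 uses dependence over time. Removing both features changes the bound only by a subpolynomial factor.

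**Theorem 4.** *If $n\ge e^{C\sqrt\Lambda}$, then in Band*
$$T^*\ge e^{-C\sqrt\Lambda}\,\Gamma/p.$$

*Proof Sketch.* The extrapolation generator approximates the law of a client that never attends by a signed combination of laws with probabilities in $[p,2p]$. Its strength is $e^{-O(J)}$, while its leak is at most $e^{-J^2}$. ∎

For convex clients, a floor is enough to obtain both variance reduction and acceleration.

**Theorem 5.** *Let every $f_i$ be convex, and let $f$ have a minimizer $x^*$ with $|x^*|\le R$. In Drift$(\infty)$, each outer iteration of Algorithm 2 takes $O(\ln(2n)/p)$ rounds in expectation, and almost surely*
$$f(x_k)-f(x^*)\le\frac{4L(p+1/n)R^2}{(k+1)^2}\qquad(k\ge1).$$
*If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, restarting the outer loop multiplies the suboptimality by at most $\delta\in(0,1/2]$ within an expected*
$$O\Big(\frac{\ln(2n)}p\Big(1+\sqrt{(p+1/n)\kappa}\Big)\ln\frac1\delta\Big)\ \text{rounds}.$$

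*Proof Sketch.* The set $S_t$ contains an exact Bernoulli$(p)$ sample. The server cannot identify this sample, but maximizing $W$ does at least as well as using it. Each call to Step then acts like a gradient step on a $\lambda$-smooth function. ∎

**Remark (Comparison with previous work).** Up to logarithms, the leading terms are as follows.

| Problem | Earlier | This paper |
|---|---|---|
| Floor, lower bound | $\Gamma+\Gamma/(p\sqrt n)$ | $\Gamma/p$, tight |
| Drift$(\alpha)$, lower bound | $\Gamma+\Gamma/(p\sqrt n)$ | $\Gamma+\Gamma(\bar\alpha+n^{-1/2})/p$, tight |
| Drift$(\infty)$, strongly convex upper bound | $\sqrt\kappa/p$, by waiting | $(1+\sqrt{(p+1/n)\kappa})/p$ |

The earlier $n^{-1/2}$ term is proved under mean-square smoothness. We rederive it because our class requires each $f_i$ to be smooth. Condition (1) is a special case of the usual bounded dissimilarity assumption, with no additive term. At $p=1/n$, Theorem 5 has the order of the lower bound of Woodworth and Srebro (2016) for methods that choose their own samples, up to logarithms. We do not claim that it is optimal for $np\gg1$.

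### 3.3 Other Performance Measures

**Communication and memory.** In both algorithms an available client exchanges $O(d)$ numbers per round. The table entries $y_{i,t}$ and $\ell_i$ can stay with their owners, since the server needs only their average and the updates from $S_t$.

**Computation.** Algorithm 2 solves a box-constrained concave quadratic program in $|S_t|$ variables per round. The lower bounds place no limit on the server's time or memory. In Theorems 2 and 4 the query budget enters only through $\Lambda$, so polynomially many local steps do not help.

## 4 Conclusions and Future Work

We determined, up to logarithmic factors, the round complexity of smooth federated optimization with imperfectly known availability. Under a bare floor, reusing the latest gradients is essentially optimal. With relative uncertainty $\alpha$, the additional cost is proportional to $\alpha$. Convex problems admit accelerated variance reduction with no information beyond the floor.

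The lower bounds are worst-case statements in high dimension, with schedules that are correlated with the clients' functions. It would be useful to identify natural limits on this correlation that restore the faster rate. The optimal convex rate for $np\gg1$ and the exact subpolynomial factor in Theorem 4 remain open.

## Appendix A. Additional Background Work

Tables of latest gradients go back to Blatt et al. (2007) and Schmidt et al. (2017). Xu and Klabjan (2023) combine a burn-in with equal weights on each client's most recent report, as Algorithm 1 does, for bandits on random graphs. The minorants of Algorithm 2 are those of MISO (Mairal, 2015), and the increment $W$ is the dual ascent of Shalev-Shwartz and Zhang (2013). Accelerating such a solver by an outer proximal loop follows Lin et al. (2015), and the acceptance test is a relative error criterion of the kind introduced by Monteiro and Svaiter (2013). What we add on the algorithmic side is the analysis under unknown, adaptive probabilities.

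The chain structure and the soft projection in our hard functions come from Carmon et al. (2020). Confining the noise to unfinished links follows Arjevani et al. (2023). Floor is a semi-random model in the sense of Blum and Spencer (1995), and Drift resembles the sources of Santha and Vazirani (1986). Heterogeneous detection rates are known to obstruct inference about an unseen population (Link, 2003), and the extrapolation generator uses moment matching as in Wu and Yang (2019). We are not aware of earlier uses of the parity construction, or of this kind of hiding in optimization lower bounds.

## Appendix B. Proof of Results in Section 3.2

### B.1 Lemmas and Propositions

**Lemma 1.** *All three generators have $1\le m\le2/p$. Moreover:*

*(a) The parity generator has $\eta=0$ and $b\ge1/27$.*

*(b) The first-visit generator has $\eta=0$, and its probabilities lie in $[p,(1+\alpha)p]$.*

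*(c) The extrapolation generator has $\eta\le e^{-\Lambda}$, $b\ge(4e)^{-J}$ and $m\ge e^{-J}/(8p)$.*

*Proof.* The bounds on $m$ are immediate.

(a) By independence, $\nu(o)=\prod_t\nu_1(o_t)$, where
$$\nu_1(1)=\frac1{1+p}\cdot p-\frac p{1+p}\cdot1=0,\qquad \nu_1(0)=\frac{1-p}{1+p}.$$
So $\eta=0$ and $b=\nu_1(0)^m$. Convexity gives $\ln\frac{1+p}{1-p}\le2p\ln3$ on $[0,1/2]$. Since $pm\le3/2$, we get $b\ge3^{-3}$.

(b) For $t\le m$ we have $r_t\ge1-(m-1)\bar p\ge1/2$. All probabilities therefore lie in $[\bar p/(1+\alpha/4),\,\bar p/(1-\alpha/4)]$, which is contained in $[p,(1+\alpha)p]$ because $\alpha\le1$. Given $\xi$, the first appearance is in round $t$ with probability
$$\frac{\bar pr_t}{r_t+\xi b}\prod_{l<t}\frac{r_{l+1}+\xi b}{r_l+\xi b}=\frac{\bar pr_t}{1+\xi b}.$$
Multiplying by the probability $(1+\xi b)/2$ of the label gives $\bar pr_t/2$ for both labels. The rest of the record does not depend on $\xi$. Hence $\nu(o)=0$ for $o\ne0$.

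(c) The $\pi_j$ are the Lagrange weights for evaluation at $0$. Thus $\sum_j\pi_j=1$, and $\sum_j\pi_j\tau_j^k=0$ for $1\le k\le J$. Also
$$B:=\sum_j|\pi_j|\le\sum_j\frac{(2J)^J}{j!(J-j)!}=\frac{(4J)^J}{J!}\le(4e)^J,$$
and $b=1/B$. Writing $\delta_0,\delta_1$ for the point masses on $\{0,1\}$,
$$\nu=\frac1B\sum_j\pi_j\big(\delta_0+\tau_jp(\delta_1-\delta_0)\big)^{\otimes m}.$$
Expand in powers of $p$. The term of order $0$ is supported on $o=0$, and the terms of orders $1,\dots,J$ vanish. The term of order $k$ has $\ell_1$ norm at most $\binom mk(4p)^k$. If $m=1$, this gives $\eta=0$. Otherwise $4mp\le e^{-J}$, and $\eta\le\sum_{k>J}e^{-Jk}/k!\le e^{-J^2}\le e^{-\Lambda}$. ∎

We next turn labels into a hidden direction. Let $K$ be the smallest odd integer with $K\ge2048\Lambda$. For $0<\beta\le1$ and an integer $1\le m\le2/p$, a *$(\beta,m)$-epoch* is the following experiment.

1. A secret $s$ is drawn uniformly from $\{\pm1\}^K$.
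2. Given $s$, the clients draw i.i.d. pairs consisting of a type and a vector $\sigma_i\in\{\pm1\}^K$, with $\mathbb E[\sigma_i\mid s]=\beta s$.
3. Given all of this, the records $\omega_i\in\{0,1\}^m$ are drawn independently from the laws specified by the types.

The *view* $O$ consists of all records and of the vectors $\sigma_i$ with $\omega_i\ne0$. The epoch is *hidden* if $n\beta^2\ge K$ and, for every list of at most $e^\Lambda$ maps $z$ from views to the unit ball of $\mathbb R^K$,
$$\Pr\big(\langle s,z(O)\rangle>\sqrt K/16\text{ for some }z\text{ in the list}\big)\le\frac1{20\Gamma}.\tag{2}$$

**Lemma 2.** *(a) Each generator of Lemma 1 with $nb^2\ge3K^2$ yields a hidden epoch with $\beta\ge b/\sqrt{3K}$.*

*(b) If $n\ge K^2$ and $m=\lfloor\Lambda/(2pK^2)\rfloor\ge1$, the constant schedule $p_i^t=p$ yields a hidden epoch with $\beta=\sqrt{K/n}$.*

*Proof.* Define a reference law under which the records keep their marginal distribution, while $s$ and all $\sigma_i$ are uniform, mutually independent and independent of the records. Under this law, Hoeffding's inequality bounds the probability in (2) by $e^\Lambda e^{-K/512}\le e^{-3\Lambda}$.

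(a) Draw the types from the generator, independently of $s$. Draw $\sigma_i$ uniformly among the $2^{K-1}$ vectors with $\operatorname{sign}\langle\sigma_i,s\rangle=\xi_i$. Let $X$ be a sum of $K$ independent uniform signs. By symmetry, $\mathbb E[\sigma_i\mid s]=\beta s$ with $\beta=b\,\mathbb E|X|/K$. Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{K/3}.$$
Hence $\beta\ge b/\sqrt{3K}$ and $n\beta^2\ge K$. For every record $o$,
$$\Pr(\omega_i=o,\ \sigma_i=\sigma\mid s)=2^{-K}\big(\Pr(\omega_i=o)+\nu(o)\operatorname{sign}\langle\sigma,s\rangle\big).$$
The vector $\sigma_i$ is seen only if $o\ne0$. Given $s$, each client's part of the view is therefore within total variation $\eta$ of the reference law. The probability in (2) is at most $e^{-3\Lambda}+ne^{-\Lambda}\le1/(50\Gamma)$.

(b) Draw the coordinates $\sigma_{ij}$ independently with means $\beta s_j$. The likelihood ratio of $(s,O)$ against the reference law is $\prod_{i:\omega_i\ne0}\prod_j(1+\beta s_j\sigma_{ij})$. We have $\Pr(\omega_i\ne0)\le mp$ and $\beta^2K\le1$. The second moment of the ratio under the reference law is thus at most
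$$\big(1+mp((1+\beta^2)^K-1)\big)^n\le\exp(2mpn\beta^2K)=\exp(2mpK^2)\le e^\Lambda.$$
By Cauchy–Schwarz, the probability in (2) is at most $(e^\Lambda e^{-3\Lambda})^{1/2}\le1/(100\Gamma)$. ∎

To build the functions, fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put
$$h(a)=\int_0^a\psi(2t)\,dt,\qquad A_0=2+4\max\psi',\qquad \rho(x)=\frac{x}{\sqrt{1+|x|^2}}\quad(x\in\mathbb R^K).$$
With $r=\sqrt{1+|x|^2}$, the Jacobian of $\rho$ is $(I-\rho\rho^\top)/r$. In particular, $\rho$ and its first two derivatives are bounded in operator norm by absolute constants.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $15/16\le|v|\le17/16$, $1\le A\le A_0$ and $a(x)=\langle v,\rho(x)\rangle$. If $a(x)\le1/2$, then $|x/2-A\nabla a(x)|\ge c_0$.*

*Proof.* The vector in question is $r\rho/2-A(v-a\rho)/r$. It lies in the span of $x$ and $v$, so we may work in $\mathbb R^2$. The constraints are closed, and the norm is at least $|x|/2-2A_0$. By compactness it suffices to show that the vector never vanishes.

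If it vanishes, then $v=(a+r^2/(2A))\rho$. Taking the inner product with $\rho$ gives $a(1-|\rho|^2)=r^2|\rho|^2/(2A)$, so $a\ge0$. Thus $v$ is a positive multiple of $\rho$, and $|\rho|=a/|v|\le8/15$. This gives $r^2=1/(1-|\rho|^2)<3/2$. Then $|v|\le(\frac12+\frac34)\frac8{15}=\frac23$, a contradiction. ∎

Let $v_{i,k}\in\mathbb R^K$, for $i\le n$ and $k\le N$, be vectors of norm $1/\beta$ with means $\bar v_k=\frac1n\sum_iv_{i,k}$. For $x=(x^{(1)},\dots,x^{(N)})\in\mathbb R^{KN}$, write $\rho_k=\rho(x^{(k)})$, $a_k=\langle\bar v_k,\rho_k\rangle$ and $a_0=1$. Define
$$H_{i,k}=h(a_k)+\psi(a_{k-1})\Big[2+a_k+(1-\psi(a_k))\langle v_{i,k}-\bar v_k,\rho_k\rangle\Big],\qquad F_i=\frac{|x|^2}4-\sum_{k=1}^NH_{i,k}.$$
The average of the $F_i$ is
$$F=\frac{|x|^2}4-\sum_{k=1}^N\big[h(a_k)+\psi(a_{k-1})(2+a_k)\big].$$

**Lemma 4.** *Suppose that $15/16\le|\bar v_k|\le17/16$ for all $k$.*

*(a) Each $F_i$ is $(C_0/\beta)$-smooth for an absolute constant $C_0$, and $F(0)-\inf F\le5N$.*

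*(b) If $a_N\le1/2$, then $|\nabla F(x)|\ge c_0$.*

*(c) Everywhere, $|\nabla F_i-\nabla F|\le(C/\beta)|\nabla F|$.*

*(d) If $a_l\le1/8$ for all $l\ge k$, then $F_i$ has the same value and gradient at $x$ as*
$$F_i^k=\frac{|x|^2}4-\sum_{l<k}H_{i,l}-\psi(a_{k-1})\big(2+\langle v_{i,k},\rho_k\rangle\big).$$

*Proof.* (a) Each $a_k$ and its first two derivatives are bounded by absolute constants. For $\langle v_{i,k}-\bar v_k,\rho_k\rangle$ the corresponding bound is $C/\beta$, and this quantity enters $H_{i,k}$ linearly. So the Hessian of $H_{i,k}$ has norm at most $C/\beta$. Terms whose indices have the same parity involve disjoint blocks, so the sum over $k$ has at most twice this norm. Finally, $F(0)\le0$, and $|a_k|\le17/16$ gives $F\ge-5N$.

(b) The $k$-th block of $\nabla F$ is $x^{(k)}/2-A_k\nabla a_k$, where
$$A_k=\psi(2a_k)+\psi(a_{k-1})+\mathbf 1\{k<N\}\psi'(a_k)(2+a_{k+1})\le A_0.$$
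All three terms are nonnegative. Call $k$ *live* if $a_k\le1/2$ and at least one of $a_k\ge1/4$ and $a_{k-1}\ge1/2$ holds. A live index has $A_k\ge1$, so Lemma 3 gives
$$|\nabla F|^2\ge c_0^2\cdot\#\{\text{live indices}\}.\tag{3}$$
If $a_N\le1/2$, the smallest $k\ge1$ with $a_k\le1/2$ is live.

(c) We have
$$F-F_i=\sum_k\psi(a_{k-1})(1-\psi(a_k))\langle v_{i,k}-\bar v_k,\rho_k\rangle.$$
The gradient of the $k$-th term has norm at most $C/\beta$ and is supported on blocks $k-1$ and $k$. It vanishes unless $a_{k-1}>1/4$ and $a_k<1/2$. In that case $k$ is live if $a_{k-1}\ge1/2$, and $k-1$ is live otherwise. Hence $|\nabla F_i-\nabla F|^2\le C\beta^{-2}\cdot\#\{\text{live indices}\}$, and (3) applies.

(d) The functions $h,h',\psi,\psi'$ vanish on $(-\infty,1/8]$. The terms $H_{i,l}$ with $l>k$ therefore vanish at $x$ together with their gradients. So does
$$H_{i,k}-\psi(a_{k-1})(2+\langle v_{i,k},\rho_k\rangle)=h(a_k)-\psi(a_{k-1})\psi(a_k)\langle v_{i,k}-\bar v_k,\rho_k\rangle.\qquad∎$$

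The point of (d) is that $F_i^k$ involves the client's own vector $v_{i,k}$, but not the mean $\bar v_k$.

**Proposition 1.** *Let $c_1=\min\{1,c_0^2/(20C_0)\}$. Take a hidden $(\beta,m)$-epoch, and suppose that $N=\lfloor c_1\beta\Gamma\rfloor\ge1$. For every algorithm that runs for at most $Nm$ rounds, there are admissible functions and a fixed assignment of types on which it fails with probability at least $0.9$. The functions satisfy $|\nabla f_i-\nabla f|\le(C/\beta)|\nabla f|$.*

*Proof.* We may assume that the algorithm runs for exactly $Nm$ rounds.

*The instance.* Draw independent copies $Z_1,\dots,Z_N$ of the epoch. Copy $k$ has secret $s_k$, vectors $\sigma_{i,k}$ and view $O_k$. It governs attendance in rounds $(k-1)m+1,\dots,km$. Put
$$u_k=s_k/\sqrt K,\qquad v_{i,k}=\sigma_{i,k}/(\beta\sqrt K).$$
Given $s_k$, the $v_{i,k}$ are i.i.d. with mean $u_k$ and norm $1/\beta$. Thus $\mathbb E|\bar v_k-u_k|\le1/(\beta\sqrt n)\le1/32$. McDiarmid's inequality, with differences $2/(\beta n)$, gives
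$$\Pr(|\bar v_k-u_k|>1/16)\le e^{-n\beta^2/2048}\le e^{-\Lambda}.$$
Let $\mathcal G$ be the event that $|\bar v_k-u_k|\le1/16$ for all $k$. Since $N\le\Gamma$, we have $\Pr(\mathcal G)\ge0.99$. Set
$$\varsigma=\frac{2\varepsilon C_0}{c_0\beta L},\qquad f_i(x)=\frac{2\varepsilon\varsigma}{c_0}F_i(x/\varsigma).$$
On $\mathcal G$, Lemma 4 applies. Each $f_i$ is $L$-smooth, the dissimilarity bound holds, and
$$f(0)-\inf f\le\frac{20C_0\varepsilon^2N}{c_0^2\beta L}\le\Delta.$$
From now on we measure points in units of $\varsigma$. On $\mathcal G$, any point with $a_N\le1/2$ has $|\nabla f|\ge2\varepsilon$.

*A surrogate run.* Run the algorithm with the same random seed and the same attendance, but answer the queries of epoch $k$ using $F_i^k$ in place of $F_i$. Count the output as a point of epoch $N$.

The function $F_i^k$ is determined by $Z_1,\dots,Z_{k-1}$ and $\sigma_{i,k}$, and it is used only if client $i$ attends in epoch $k$. Consequently, all points chosen in epochs $1,\dots,l$ are functions of the seed, $Z_1,\dots,Z_{l-1}$ and $O_l$. There are at most $qNm+1\le e^\Lambda$ such points.

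The seed and $Z_1,\dots,Z_{l-1}$ are independent of $Z_l$. Condition on them and apply (2) to the vectors $\rho(x^{(l)})$. Then take a union bound over $l\le N$. With probability at least $0.95$, every point of every epoch $k$ in the surrogate run satisfies
$$\langle u_l,\rho_l\rangle\le1/16\quad\text{for all }l\ge k.\tag{4}$$

*The true run.* Suppose that $\mathcal G$ and (4) hold. Then every surrogate point of epoch $k$ has $a_l\le1/8$ for all $l\ge k$. By Lemma 4(d) and induction over the queries, the two runs coincide. The output has $a_N\le1/8$, so the algorithm fails.

Thus $\mathcal G$ and failure occur together with probability at least $0.94$. The secrets, vectors and types determine both the functions and $\mathcal G$. By averaging, some value of them lies in $\mathcal G$ and has conditional failure probability at least $0.9$. Conditionally on that value, attendance follows the schedule specified by the types. ∎

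**Lemma 5.** *In every setting of Table 1, $T^*>1/(4p)$ and $T^*\ge c\Gamma/q$. If the setting admits a hidden $(\beta,m)$-epoch, then also $T^*\ge c\beta\Gamma m$.*

*Proof.* Every setting contains the constant schedule $p$, which we use for the first two claims.

In dimension one, let $f_1(x)=Lx^2/2\pm2n\varepsilon x$ and $f_i(x)=Lx^2/2$ for $i>1$. Both instances are admissible because $\Gamma\ge2$, and they have no common $\varepsilon$-stationary point. During the first $\lfloor1/(4p)\rfloor$ rounds, client 1 is absent with probability at least $3/4$. On one of the two instances the algorithm therefore fails with probability at least $3/8>1/3$.

For the second claim, let all clients hold the same function. We use Theorem 2 of Carmon et al. (2020), in the case of Lipschitz gradients. It states that for every randomized first-order algorithm there is an $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ on which at least $c\Gamma$ points must be generated before one of them is $\varepsilon$-stationary with probability $1/2$. Hence $qT^*+1\ge c\Gamma$, and $T^*\ge1$ gives the claim.

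For the last claim, if $c_1\beta\Gamma\ge1$, Proposition 1 gives $T^*>c_1\beta\Gamma m/2$. Otherwise $c_1\beta\Gamma m<m\le2/p<8T^*$. ∎

We now turn to the two algorithms.

**Proposition 2.** *In Drift$(\alpha)$, conditionally on a successful burn-in, Algorithm 1 satisfies*
$$\sum_{t=0}^{T-1}\mathbb E|g_t-\nabla f(x_t)|^2\le(UL\gamma)^2\sum_{t=0}^{T-1}\mathbb E|g_t|^2.$$

*Proof.* Let $\delta_t=g_t-\nabla f(x_t)$, so that $\delta_0=0$. Define $z_{i,t}$ for all clients, whether available or not. These vectors are determined before round $t$, and
$$\delta_t=(1-p)\delta_{t-1}+\frac1n\sum_i\big(w\mathbf 1\{i\in S_t\}-1\big)z_{i,t}.$$
Put $V_t=\frac1n\sum_i|z_{i,t}|^2$. For either choice of $w$, we have $|wp_i^t-1|\le\bar\alpha$ and $w^2p_i^t\le2/p$. Given the past, the mean of the last term has squared norm at most $\bar\alpha^2V_t$. By conditional independence, its variance is at most $2V_t/(np)$. Using $|(1-p)x+y|^2\le(1-p)|x|^2+|y|^2/p$, we obtain
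$$\mathbb E|\delta_t|^2\le(1-p)\mathbb E|\delta_{t-1}|^2+\frac{\bar\alpha^2+2/n}{p}\,\mathbb EV_t.$$
Summing gives
$$\sum_{t=1}^T\mathbb E|\delta_t|^2\le\frac{U^2}9\sum_{t=1}^T\mathbb EV_t.\tag{5}$$

Next let $d_{i,t}=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$ and $e_{i,t}=\nabla f_i(x_t)-y_{i,t}$. Then $e_{i,0}=0$ and
$$z_{i,t}=d_{i,t}+p\,e_{i,t-1},\qquad e_{i,t}=\mathbf 1\{i\notin S_t\}(e_{i,t-1}+d_{i,t}).$$
Write $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. Since $p_i^t\ge p$ and $\sqrt{1-p}\le1-p/2$,
$$\|e_{i,t}\|\le(1-p/2)\|e_{i,t-1}\|+\|d_{i,t}\|.$$
By convexity, $\|e_{i,t}\|^2\le(1-p/2)\|e_{i,t-1}\|^2+(2/p)\|d_{i,t}\|^2$. Hence $\sum_{t\le T}\|e_{i,t}\|^2\le(4/p^2)\sum_{t\le T}\|d_{i,t}\|^2$. Minkowski's inequality now yields
$$\sum_{t=1}^T\|z_{i,t}\|^2\le9\sum_{t=1}^T\|d_{i,t}\|^2\le9L^2\gamma^2\sum_{t=0}^{T-1}\mathbb E|g_t|^2.$$
Average over $i$ and substitute in (5). ∎

**Proposition 3.** *Let all $f_i$ be convex. In Drift$(\infty)$, after any history, $\mathrm{Step}(y)$ takes $O(\ln(2n)/p)$ rounds in expectation. Its output $x$ satisfies*
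$$f(x)\le f(u)+\frac\lambda2\big(|u-y|^2-|u-x|^2\big)\quad\text{for all }u.\tag{6}$$

*Proof.* Each $\ell_i$ is a convex combination of tangents, so $\ell_i\le f_i$. The current point $x$ minimizes $\ell+\frac\lambda2|\cdot-y|^2$. Denoting the minimum by $M$, we have
$$\ell(u)+\frac\lambda2|u-y|^2=M+\frac\lambda2|u-x|^2.\tag{7}$$
The acceptance test says that $f(x)\le M$. Together with (7) and $\ell\le f$, this proves (6).

*Progress in one round.* Let
$$P=\min_u\Big\{f(u)+\frac\lambda2|u-y|^2\Big\},\qquad G=f(x)-\ell(x)=\frac1n\sum_iD_i.$$
Then $0\le P-M\le G$. The function $f_i-\ell_i$ is nonnegative and $L$-smooth, so $|e_i|^2\le2LD_i$. By (7), an update with weights $\theta$ raises $M$ by exactly $W(\theta)$.

For the analysis only, retain each $i\in S_t$ independently with probability $p/p_i^t$, and let $\theta'$ be the indicator vector of the retained clients. This vector is feasible. Given the past, its entries are independent Bernoulli$(p)$ variables. Therefore
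$$\mathbb E\big[\max_\theta W(\theta)\mid\text{past}\big]\ge pG-\frac{p^2+p/n}{2\lambda}\cdot\frac1n\sum_i|e_i|^2\ge\frac{pG}2\ge\frac p2(P-M).$$
Initially, $P-M\le f(y)-M=G_0$, where $G_0=|\nabla f(y)|^2/(2\lambda)$. After $T_0$ rounds we thus have $\mathbb E[P-M]\le G_0/(36n^3)$.

*Acceptance.* A hypothetical update with all $\theta_i=1/n$ would raise $M$ by at least $G/n-LG/(\lambda n^2)\ge G/(2n)$. It would also keep $M\le P$. Hence $G\le2n(P-M)$, and $\mathbb EG\le G_0/(18n^2)$ at the time of the test.

If $G_0=0$, then $G=0$ and the test passes. Otherwise, suppose that the test fails, so that $|x-y|<\sqrt{2G/\lambda}$. Since $|\nabla f(x)-\nabla\ell|\le\sqrt{2LG}$, $|\nabla\ell|=\lambda|x-y|$ and $L/\lambda\le n/2$,
$$|\nabla f(y)|\le(L+\lambda)|x-y|+\sqrt{2LG}\le\sqrt{2\lambda G}\Big(1+\frac L\lambda+\sqrt{\frac L\lambda}\Big)\le3n\sqrt{2\lambda G}.$$
Failure therefore requires $G\ge G_0/(9n^2)$. By Markov's inequality, this has probability at most $1/2$.

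*Duration.* The expected length of a sweep is at most $\sum_{t\ge0}\min\{1,n(1-p)^t\}\le(2+\ln n)/p$. Each attempt consists of two sweeps and $T_0$ further rounds. All the bounds hold conditionally on the history before the attempt, so the expected total duration is $O(\ln(2n)/p)$. ∎

### B.2 Proof of Theorems

**Proof of Theorem 1.** The burn-in fails with probability at most $n(1-p)^{\ln(6n)/p}\le1/6$. Condition on its success. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac\gamma2|\nabla f(x_t)|^2-\frac\gamma2(1-L\gamma)|g_t|^2+\frac\gamma2|g_t-\nabla f(x_t)|^2.$$
We have $(UL\gamma)^2\le U/(1+U)=1-L\gamma$. Summing and applying Proposition 2,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(x_t)|^2\le\frac{2L\Delta(1+U)}T\le\frac{\varepsilon^2}6.$$
By Markov's inequality, the output fails with conditional probability at most $1/6$. The total failure probability is at most $1/3$. ∎

**Proof of Theorem 2.** Once the types of the parity generator are fixed, the schedule is deterministic with values in $\{p,1\}$. By Lemma 1(a), $\eta=0$ and $b\ge1/27$. Since $K\le C\Lambda$, the assumption on $n$ gives $nb^2\ge3K^2$. Lemma 2(a) provides a hidden epoch with $\beta\ge c/\sqrt\Lambda$ and $m\ge1/p$. The assumption on $\Gamma$ gives $N\ge1$, and so $Nm\ge c\Gamma/(p\sqrt\Lambda)$. Proposition 1 yields both the failure probability and (1). ∎

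**Proof of Theorem 3.** Lemma 5 gives the terms $1/p$ and $\Gamma/q$. Under the assumptions on $n$ and $p$, Lemma 2(b) applies with $m\ge c/(p\Lambda)$. Lemma 5 then gives
$$T^*\ge\frac{c\,\Gamma}{p\sqrt{n\Lambda}}.\tag{8}$$
If $\bar\alpha<14K/\sqrt n$, then (8) already implies the third term of the theorem.

Otherwise use the first-visit generator with parameter $\bar\alpha$. By Lemma 1(b), its schedules belong to Drift$(\alpha)$ and its leak is zero. Also $nb^2=n\bar\alpha^2/64\ge3K^2$. Lemmas 2(a) and 5 give $T^*\ge c\bar\alpha\Gamma/(p\sqrt\Lambda)$, which together with (8) implies the third term. The maximum of the three terms is at least a third of their sum. ∎

**Proof of Theorem 4.** Once the types of the extrapolation generator are fixed, the schedule belongs to Band. By Lemma 1(c) and the assumption on $n$, we have $\eta\le e^{-\Lambda}$ and $nb^2\ge3K^2$. Lemmas 2(a) and 5 give
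$$T^*\ge c\,\Gamma\cdot\frac{(4e)^{-J}}{\sqrt{3K}}\cdot\frac{e^{-J}}{8p}\ge e^{-C\sqrt\Lambda}\,\frac\Gamma p.\qquad∎$$

**Proof of Theorem 5.** Proposition 3 gives the cost of an outer iteration. Apply (6) at iteration $k$ with $u=(1-\zeta_k)x_{k-1}+\zeta_kx^*$. Then $u-y_k=\zeta_k(x^*-\tilde x_{k-1})$ and $u-x_k=\zeta_k(x^*-\tilde x_k)$. By convexity of $f$,
$$\frac{f(x_k)-f(x^*)}{\zeta_k^2}+\frac\lambda2|\tilde x_k-x^*|^2\le\frac{1-\zeta_k}{\zeta_k^2}\big(f(x_{k-1})-f(x^*)\big)+\frac\lambda2|\tilde x_{k-1}-x^*|^2.$$
We have $\zeta_1=1$, and $(1-\zeta_k)/\zeta_k^2=(k^2-1)/4\le1/\zeta_{k-1}^2$ for $k\ge2$. Telescoping gives
$$f(x_k)-f(x^*)\le\frac{2\lambda|x_0-x^*|^2}{(k+1)^2},$$
which is the first claim.

This calculation holds for any starting point $x_0=\tilde x_0$. If $f$ is $\mu$-strongly convex, then $|x_0-x^*|^2\le2(f(x_0)-f(x^*))/\mu$. Hence $\lceil\sqrt{8\lambda/\mu}\rceil=\lceil4\sqrt{(p+1/n)\kappa}\rceil$ outer iterations halve the suboptimality. Restarting from the last iterate $\lceil\log_2(1/\delta)\rceil$ times proves the second claim. ∎
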